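\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\erf}{\operatorname{erf}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HS}{\mathrm{HS}}

\title{One Missing Link per Agent Can Calm\\ the Crowded Batch Minority Game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many links must be removed from the fully connected batch minority game before its high-volatility states disappear. There are $N$ agents and $\alpha N$ information patterns, with $\alpha<\alpha_c=0.3374\dots$. Each agent misses $o(N)$ links, and the long-time limit precedes $N\to\infty$. For symmetric links, Gaussian strategies and weak but non-zero decision noise we prove that the relevant parameter is the fraction $p$ of agents who miss no link. If $p\le\alpha$, for instance after the removal of a perfect matching, then from every initial condition a fraction $1-\alpha$ of the agents freezes and the volatility is $O(\alpha\ln(1/\alpha))$. For random dilution with link probability $1-k/N$, the worst-case volatility is asymptotic to $e^{-2k}/(\pi\alpha)$ as $\alpha\to0$. For a particular pattern of at most $N$ missing links the low-volatility bound also holds without noise, and for binary strategies if $\alpha<1/18$.
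\end{abstract}

\section{Introduction}
In the minority game (MG) \cite{CZ}, $N$ agents repeatedly respond to one of $P=\alpha N$ public signals, and each tries to bid against the others. An agent owns two look-up tables and follows the one with the better record against the total bid. The variance of that bid, the volatility, measures how badly the population coordinates.

Replica and generating functional calculations \cite{CMZ,MCZ,HC} locate a phase transition at $\alpha_c=0.3374\dots$. Below it the Hamiltonian of the game has a whole polytope of minima. Agents who start with equal scores then move as a crowd, and the volatility grows like $1/\alpha$. This phase is known to be fragile. The volatility drops discontinuously once agents make an arbitrarily small correction for their own market impact \cite{MCZ}, a modification whose statics and dynamics were studied in \cite{DM,HD}.

Galla \cite{Galla} introduced a dilute MG, in which an agent sees the bid of a given other agent with probability $c$, and computed its ergodic state at fixed $c$. His simulations showed only low volatility for $c<1$, with a jump at $c=1$ that can span orders of magnitude. Since $c=1-\epsilon$ still means that of order $N^2$ links are absent, the jump raises a question. How many links actually have to be cut, and does it matter which? Other networked MGs concern the exchange of advice along a few added links \cite{Anghel,Lo} or competition in local groups \cite{ZM}. We know of no work on the nearly complete graph.

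We show that about $N/2$ links suffice. Take symmetric links, Gaussian tables and $\alpha<\alpha_c$, and let every agent miss $o(N)$ links. Then every stable stationary state is of one of two types (Theorem~\ref{th:class}). Either $P+o(N)$ agents are fickle, or the fickle agents are exactly those who see the whole market. Only the second type can carry a large crowd, and removing a perfect matching eliminates it. Arbitrarily weak decision noise drives the dynamics to stable states. The volatility then tends to zero with $\alpha$ instead of diverging. The same classification resolves the jump: it takes place in the window $1-c=k/N$, where we determine the worst-case volatility for small $\alpha$ (Theorem~\ref{th:vol}) and a transition of the ground states (Theorem~\ref{th:gs}). A separate argument, for a special pattern of missing links, covers the deterministic game with binary tables at $\alpha<1/18$ (Theorem~\ref{th:hub}).

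Market impact correction adds a strictly concave term to the Hamiltonian, which destabilises every flat direction. Missing links add a traceless term, correlated with the remaining disorder, and a specially chosen set of fickle agents might avoid its negative directions. Setting entries to zero is known to endanger positive definiteness \cite{GR}. Our main step (Proposition~\ref{pr:psd}) shows that here it destroys positive semidefiniteness in all sufficiently large principal submatrices that contain a missing link. No replica or generating functional argument is used.

\section{Model definitions}
Agent $i$ holds two tables $R_{i1},R_{i2}\in\R^P$, and $P/N\to\alpha>0$. All entries are independent. They are standard normal (\emph{Gaussian strategies}) or uniform on $\{\pm1\}$ (\emph{binary strategies}). Put $\omega_i=\frac12(R_{i1}+R_{i2})$ and $\xi_i=\frac12(R_{i1}-R_{i2})$. We write $\xi$ for the $N\times P$ matrix with rows $\xi_i$, and $\xi_I$ for its rows in a set $I$. For $m\in[-1,1]^N$ the individual and total bids are the vectors
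\[
b_i(m)=\omega_i+m_i\xi_i,\qquad A(m)=\sum_i b_i(m).
\]
Let $c_{ij}=1$ if $i$ sees $j$ and $c_{ij}=0$ otherwise, with $c_{ii}=1$. The score differences evolve by
\begin{equation}\label{eq:dyn}
q(t+1)=q(t)-Js(t)-h,\qquad s_i(t)=\sgn[q_i(t)+Tz_i(t)],
\end{equation}
where $J_{ij}=c_{ij}\,\xi_i\cdot\xi_j$ and $h_i=\xi_i\cdot\sum_jc_{ij}\omega_j$. The $z_i(t)$ are independent standard normal variables, and ties are broken arbitrarily. For $T=0$ this is the rule of \cite{Galla}, with the factor $2/(cN)$ absorbed into the unit of $q$. For $T>0$ it includes additive decision noise \cite{CGGS,CHS}. In our units weak noise means $T=o(N)$. The volatility is
\[
\sigma^2=\limsup_{t\to\infty}\frac1t\sum_{t'<t}\frac{\|A(s(t'))\|^2}{NP},
\]
so that random trading gives $\sigma^2\approx1$.

The missing links form the matrix $M_{ij}=1-c_{ij}$, which is chosen independently of the tables. Let $\partial i=\{j:M_{ij}=1\}$ and $d_i=|\partial i|$, and let $\Delta$ be the largest row or column sum of $M$. The \emph{fully informed} agents form the set $U=\{i:d_i=0\}$, with complement $D$. We always assume
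\[
\Delta=o(N),\qquad |U|/N\to p .
\]
\emph{Unless stated otherwise, strategies are Gaussian, $M$ is symmetric and $\alpha<\alpha_c$.} The constant $\alpha_c$ is defined after (\ref{eq:astar}). `With high probability' (whp) refers to the tables as $N\to\infty$. Error terms are uniform in the state and in the initial condition. `Almost surely', for given tables, refers to the noise.

Set $E_{ij}=M_{ij}\,\xi_i\cdot\xi_j$ and $r_i(m)=\xi_i\cdot\sum_{j\in\partial i}b_j(m)$. Then
\begin{equation}\label{eq:split}
J=\xi\xi^{T}-E,\qquad Jm+h=\xi A(m)-r(m).
\end{equation}
For symmetric $M$ the vector $Jm+h$ is half the gradient of
\[
\mathcal H(m)=\|A(m)\|^2-2W(m),\qquad W(m)=\sum_{i<j}M_{ij}\,b_i(m)\cdot b_j(m),
\]
and $r=\nabla W$. The Hamiltonian $H_c$ of \cite{Galla} is $\mathcal H/P$.

A point $m$ of the cube is a \emph{stationary state} if $m_i=-\sgn(Jm+h)_i$ whenever $(Jm+h)_i\ne0$. Such agents are \emph{frozen}. The others form the \emph{fickle} set $F=\{i:(Jm+h)_i=0\}$. The state is \emph{stable} if $J_{FF}\succeq0$. It is then a local minimum of $\mathcal H$.

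\section{Dynamics}\label{sec:dyn}
In this section $N$ is fixed, and constants may depend on everything except time and the noise. We often use the elementary bound
\begin{equation}\label{eq:noise}
s_i(t)q_i(t)\ge|q_i(t)|-2T|z_i(t)|.
\end{equation}

\subsection{Stationary states}
For a set $F$ and signs $\tau\in\{\pm1\}^{F^c}$, let $\mathcal S(F,\tau)$ be the set of points of the cube with $m_{F^c}=\tau$ and $(Jm+h)_F=0$.

\begin{lemma}\label{le:gen}
For almost every choice of tables, on each non-empty $\mathcal S(F,\tau)$ the vector $Jm$ is constant, and $\mathcal S(F,\tau)$ contains a point with $|m_i|<1$ for all $i\in F$.
\end{lemma}
\begin{proof}
Condition on $\xi$. For $x\in\R^N$ put $a_j=\sum_ic_{ij}x_i\xi_i$. Then $x\cdot h=\sum_j\omega_j\cdot a_j$ and $(Jx)_j=\xi_j\cdot a_j$. So $x\cdot h$ has a density whenever $Jx\ne0$.

Extend vectors in $\R^F$ by zero. If some $x\in\ker J_{FF}$ has $Jx\ne0$, non-emptiness of $\mathcal S(F,\tau)$ prescribes the value of $x\cdot h$, which has probability zero. This proves the first claim. The second can fail only if $-h_F-J_{FF^c}\tau$ lies on the relative boundary of the polytope $J_{FF}[-1,1]^F$. That boundary lies in finitely many hyperplanes with non-zero normals $x$ in the range of $J_{FF}$. These normals satisfy $Jx\neq0$, so the probability is again zero.
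\end{proof}

Let $m(t)=t^{-1}\sum_{t'<t}s(t')$, so that $q(t)=q(0)-t(Jm(t)+h)$. Thus (\ref{eq:dyn}) is a form of fictitious play, and the next proof follows the potential argument of \cite{MS}.

\begin{proposition}\label{pr:conv}
For almost every choice of tables, every $q(0)$ and every $T\ge0$, the following holds almost surely. The limit $\tilde q=\lim q(t)/t$ exists, every limit point $m$ of $m(t)$ is a stationary state with $Jm+h=-\tilde q$, and every agent with $\tilde q_i\neq0$ eventually plays $\sgn\tilde q_i$ for ever.
\end{proposition}
\begin{proof}
The Lipschitz function $\gamma(m)=\|Jm+h\|_1+m\cdot(Jm+h)$ is non-negative on the cube and vanishes exactly at stationary states. Since $m(t+1)-m(t)=(s(t)-m(t))/(t+1)$, inequality (\ref{eq:noise}) gives
\[
\mathcal H(m(t+1))\le\mathcal H(m(t))-\frac{2\gamma(m(t))}{t+1}+\frac{C(1+\|z(t)\|_1)}{t^2}.
\]
Hence $\sum_t\gamma(m(t))/t<\infty$. The increments of $\gamma(m(t))$ are $O(1/t)$, so $\gamma(m(t))\to0$. By Lemma~\ref{le:gen}, $Jm$ takes finitely many values on the stationary states. The increments of $Jm(t)$ vanish, so it converges. The last claim follows from $z(t)=o(t)$.
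\end{proof}

\subsection{Escape from unstable states}
Noise is known to repel smooth stochastic approximations from saddles \cite{Pemantle}. For best-response dynamics, Swenson, Murray and Kar \cite{SMK} exploit the fact that near a mixed equilibrium the potential is quadratic while its rate of change is linear. We use the same comparison for the scores.

\begin{proposition}\label{pr:stable}
If $T>0$, the limit points in Proposition~\ref{pr:conv} are almost surely stable.
\end{proposition}
\begin{proof}
Fix a non-empty $\mathcal S(F,\tau)$ for which $J_{FF}$ has a negative eigenvalue. Choose $m^*$ in it with $|m_i^*|\le1-\delta$ on $F$, where $\delta>0$. If a run ends with fickle set $F$ and frozen signs $\tau$, then from some time on $q_F$ follows the Markov chain
\[
q(t+1)=q(t)-J_{FF}(s(t)-m^*)
\]
on $\R^F$, and $q(t)=o(t)$. There are countably many possible starting times. So it suffices to show that this chain has $q(t)=o(t)$ with probability zero, from any starting point.

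The component of $q$ in $\ker J_{FF}$ is conserved. Let $L=\frac12q\cdot J_{FF}^{+}q$, where $J_{FF}^{+}$ is the pseudo-inverse. Then $|L|\le C\|q\|^2$, and by (\ref{eq:noise})
\begin{equation}\label{eq:L}
L(t+1)-L(t)\le-\delta\|q(t)\|+Z_t,\qquad Z_t=C+2T\|z(t)\|_1 .
\end{equation}
Take $a>\Ex Z_t$ and $\rho=2a/\delta$. Choose $\Lambda$ so that $L\le-\Lambda$ implies $\|q\|>\rho$.

We first show that the ball $\|q\|\le\rho$ is visited finitely often. Take $x$ with $x\cdot J_{FF}x<0$. For large $n$ there is a sequence of $n$ sign vectors for which $w=\sum(s-m^*)$ is within $1$ of $x$ in each coordinate. Starting in the ball, this sequence leads to $L=\frac12w\cdot J_{FF}w+O(1+\|w\|)$. This is at most $-\Lambda$ if $x$ has been multiplied by a large enough factor. As $T>0$, the probability of the sequence is bounded below on the ball. Independently, with positive probability all later partial sums of $Z_t-a$ are non-positive. In that case (\ref{eq:L}) and induction keep $L\le-\Lambda$ for ever. The claim follows from the strong Markov property.

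Put $\Sigma_t=\sum_{t'<t}\|q(t')\|$. We now know that $\Sigma_t\ge\rho t-O(1)$. Summing (\ref{eq:L}) and using the law of large numbers gives $C\|q(t)\|^2\ge-L(t)\ge\delta\Sigma_t/3$ for large $t$. So $\Sigma_{t+1}-\Sigma_t\ge\kappa\sqrt{\Sigma_t}$ for some $\kappa>0$, and $\liminf\Sigma_t/t^2>0$. This excludes $q(t)=o(t)$.
\end{proof}

\section{Statics and instability of large fickle sets}

\subsection{General estimates}
From now on $C,\kappa>0$ do not depend on $N$. The norm $\|\cdot\|$ of a matrix is the operator norm, and $\|\cdot\|_{\HS}$ is the Hilbert--Schmidt norm. We use the following standard facts.
\begin{itemize}
\item[(F1)] Whp the $2N\times P$ matrix $R$ of all tables has $\|R\|\le C\sqrt N$, and every set of at most $\Delta=o(N)$ vectors $\xi_i$ has Gram matrix $\succeq P/4$ \cite{Vershynin}.
\item[(F2)] A measure on $\R^n$ with density at most $v^{-n/2}$ gives mass at most $(C\delta)^n$ to a ball of radius $\delta\sqrt{nv}$.
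\item[(F3)] Let $\Pi$ be a uniformly random orthogonal projection of given rank in $\R^n$, and let $f$ be $\Lambda$-Lipschitz for $\|\cdot\|_{\HS}$. Then $\Prob(|f(\Pi)-\Ex f(\Pi)|>x)\le2e^{-\kappa nx^2/\Lambda^2}$ \cite{Meckes}.
\item[(F4)] (Gordon's inequality \cite{Gordon,TOH}.) Let the matrix $G$ and the vectors $g,g'$ have independent standard normal entries. For $x,y$ ranging over compact sets, continuous $\psi(x,y)$ and real $a$,
\[
\Prob\Big(\min_x\max_y[y\cdot Gx+\psi]<a\Big)\le2\,\Prob\Big(\min_x\max_y[\|x\|g\cdot y+\|y\|g'\cdot x+\psi]\le a\Big).
\]
\end{itemize}
Our low-volatility bound will be
\[
u(\alpha)=\frac\alpha2\big(1+2\sqrt\lambda+2\lambda\big),\qquad\lambda=\ln\frac{2e}{\alpha}.
\]
Note that $u(\alpha)\sim\alpha\ln(1/\alpha)$ as $\alpha\to0$.

\begin{lemma}\label{le:norm}
For Gaussian or binary strategies, and $M$ symmetric or not, whp:
\begin{itemize}
\item[(a)] $\|E\|=o(N)$ and $\max_m\|r(m)\|_1=o(N^2)$;
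\item[(b)] for given $n=P+o(N)$, every $I$ with $|I|\le n$ and every $s\in\{\pm1\}^I$ satisfy $\|\xi_I^Ts\|^2\le(u(\alpha)+o(1))NP$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) Fix $\epsilon\in(0,1)$. For $x,y$ in the unit ball put $\beta^2=\sum M_{ij}x_i^2y_j^2\le1$. The Hanson--Wright inequality \cite{Vershynin} gives
\[
\Prob(|x\cdot Ey|>\epsilon N)\le2e^{-\kappa\epsilon^2N/\beta}.
\]
Apply this to $\frac14$-nets of the unit vectors on each support of size $\delta N$. These contain $e^{O(\delta\ln(1/\delta))N}$ points in all. So for small $\delta$, whp every $\delta N\times\delta N$ submatrix of $E$ has norm at most $2\epsilon N$.

Now take $x,y$ in a $\frac14$-net of the whole sphere, of size at most $9^N$. Split each into its entries of modulus above $(\delta N)^{-1/2}$, which number at most $\delta N$, and the rest. The term pairing the two sparse parts is at most $2\epsilon N$. The other three terms have $\beta^2\le\Delta/(\delta N)\to0$, so whp each is at most $\epsilon N$ on the whole net. Hence $\|E\|\le10\epsilon N$. Finally, $r(m)=r(0)+Em$ and $\Ex\|r(0)\|_1\le N\sqrt{P\Delta}$.

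(b) The coordinates of $\xi_I^Ts$ are independent and sub-Gaussian with variance proxy $n/2$. By \cite{HKZ}, its squared norm exceeds $\frac n2(P+2\sqrt{Px}+2x)$ with probability at most $e^{-x}$. There are at most $(2eN/n)^n=e^{(\lambda+o(1))P}$ pairs $(I,s)$.
\end{proof}

Let $\nu(\zeta)=\erf(\zeta/\sqrt2)$ and $Q(\zeta)=\Ex\min(z^2/\zeta^2,1)$ for a standard normal $z$. Define
\begin{equation}\label{eq:astar}
\alpha_*(p)=\sup_{\zeta>0}\frac{p^2\,\nu(\zeta)^2}{\zeta^2\,[2-p+pQ(\zeta)]},
\end{equation}
and $\alpha_c=\alpha_*(1)$. For $p=1$ the maximiser obeys $\zeta^2(1+Q)=\nu=\alpha_c$. These are the usual equations for $\alpha_c=0.3374\dots$. For $p<1$ the same function arises in the replica theory of the MG with producers \cite{CMZh}. Letting $\zeta\to0$, and using $2-p+pQ\ge1+Q$, we get
\begin{equation}\label{eq:abounds}
p^2/\pi\le\alpha_*(p)\le\alpha_c\,p^2 .
\end{equation}

\begin{lemma}\label{le:gordon}
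Let $I$ be a fixed set with $|I|/N\to p$.
\begin{itemize}
\item[(a)] Whp $\big|\,\|\xi_Iy\|_1/N-p/\sqrt\pi\,\big|\le\sqrt{p\alpha/2}+o(1)$ for all unit vectors $y$.
\item[(b)] Let $v$ be independent of $\xi_I$, with $\|v\|^2/(NP)\to1-p/2$ in probability. Whp the equation $v+\xi_I^Tm=0$ has a solution $m\in[-1,1]^I$ if $\alpha<\alpha_*(p)$, and none if $\alpha>\alpha_*(p)$.
\end{itemize}
\end{lemma}
\begin{proof}
The matrix $G=\sqrt2\,\xi_I$ is standard Gaussian. By the Gordon--Chevet bounds \cite{Gordon}, the means of $\min_y\|Gy\|_1$ and $\max_y\|Gy\|_1$ are within $\sqrt{|I|P}$ of $|I|\sqrt{2/\pi}$. Both are $\sqrt{|I|}$-Lipschitz in $G$, and (a) follows by Gaussian concentration.

For (b), take standard Gaussian vectors $g\in\R^P$ and $g'\in\R^I$, and let
\[
\Psi=\max_{m\in[-1,1]^I}\Big[g'\cdot m-\big\|\,\|m\|g+\sqrt2\,v\big\|\Big].
\]
Consider $y\cdot(\sqrt2\,v+G^Tm)$ for unit vectors $y$. A solution exists if and only if its $\min_y\max_m$ is non-negative, and the comparison problem in (F4) is then at least $\Psi$. No solution exists if and only if its $\min_m\max_y$ is positive, and the comparison problem is then $-\Psi$.

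Uniformly in $m$, the squared norm in $\Psi$ is $P(\|m\|^2+(2-p)N)+o(N^2)$. At given $\|m\|$ the product $g'\cdot m$ is maximised by truncating $g'/\zeta$ to $[-1,1]$, for some $\zeta\in[0,\infty]$. Therefore
\[
\Psi/N\to\max_{\zeta\in[0,\infty]}\Big[p\nu/\zeta-\sqrt{\alpha(2-p+pQ)}\Big]
\]
in probability. The limit has the sign of $\alpha_*(p)-\alpha$.
\end{proof}

Take all agents and $v=\sum_i\omega_i$ in part (b). Whp there is then a point $m^0$ of the cube with $A(m^0)=0$. Since $A(m)=\xi^T(m-m^0)$, equation (\ref{eq:split}) and Lemma~\ref{le:norm}(a) give
\begin{equation}\label{eq:key}
\|A(m)\|^2\le(m-m^0)\cdot(Jm+h)+o(N^2)\qquad\text{for all }m\in[-1,1]^N.
\end{equation}

\subsection{A single missing link destabilises a large fickle set}

\begin{proposition}\label{pr:psd}
Fix $\epsilon\in(0,1)$. Whp, every set $F$ with $|F|\ge P+\epsilon N$ and $J_{FF}\succeq0$ has $M_{FF}=0$.
\end{proposition}
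\begin{proof}
Let $n=|F|\ge P+\epsilon N$, and suppose that $F$ contains $\ell\ge1$ missing links. We show that $J_{FF}\not\succeq0$.

Suppose first that $\ell\le\epsilon N/2$. Then $F$ contains a set $I$ of $P$ agents who are linked to all of $F$. With probability one their vectors $\xi_i$ form a basis of $\R^P$. For a missing link $ij$ in $F$ put $x_i=1$ and $x_j=E_{ij}$, choose $x_I$ so that $\xi^Tx=0$, and set all other entries to zero. Then $x\cdot Jx=-2E_{ij}^2$, which is negative with probability one.

Now let $\ell>\epsilon N/2$. On the event (F1) we prove three estimates for a fixed $F$. Each fails with probability $O(4^{-N})$, so whp they hold for all such $F$. Constants may depend on $\alpha$ and $\epsilon$.

\emph{Step 1: $\|E_{FF}\|_{\HS}^2\ge\kappa\ell N$.} Reveal the vectors $\xi_i$, $i\in F$, one at a time. Given the past, the products of $\xi_i$ with the earlier $\xi_j$, $j\in\partial i$, are jointly Gaussian. Their covariance is half the Gram matrix of those $\xi_j$. Restricted to the event that all these Gram matrices are $\succeq P/4$, the $\ell$ products therefore have joint density at most $(P/8)^{-\ell/2}$. Apply (F2) with a small $\delta$, using $\ell>\epsilon N/2$.

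\emph{Step 2.} Let $\Pi$ be the projection onto $\ker\xi_F^T\subset\R^F$. It is uniformly distributed, of rank $d=n-P\ge\epsilon N$. By exchangeability $\Ex\Pi_{ij}^2\le1/(n-1)$ for $i\ne j$. So (F3) gives, for the entrywise product,
\begin{equation}\label{eq:MPi}
\|M_{FF}\circ\Pi\|_{\HS}\le C_0\sqrt{\ell/N}.
\end{equation}

\emph{Step 3.} The matrices $E_{FF}$ and $\Pi$ are dependent, so we control all candidates for $E_{FF}$ at once. Let $\mathcal Y$ be the set of symmetric matrices supported on the missing links in $F$, with $\|Y\|_{\HS}=1$ and $\|Y\|^2\le\eta N/\ell$. We claim that, for every small enough constant $\eta$,
\begin{equation}\label{eq:PiYPi}
\|\Pi Y\Pi\|_{\HS}\ge\epsilon/4\qquad\text{for all }Y\in\mathcal Y.
\end{equation}
On symmetric matrices, the map $Y\mapsto\Ex\,\Pi Y\Pi$ is self-adjoint and commutes with orthogonal conjugation. It has trace $d(d+1)/2$ and multiplies the identity by $d/n$. By Schur's lemma it multiplies traceless matrices by
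\[
\frac{d(d+1)/2-d/n}{n(n+1)/2-1}\ge\frac{d^2}{n^2}\ge\epsilon^2 .
\]
Each $Y\in\mathcal Y$ is traceless, so $\Ex\|\Pi Y\Pi\|_{\HS}^2\ge\epsilon^2$. The function $\Pi\mapsto\|\Pi Y\Pi\|_{\HS}$ has Lipschitz constant $2\|Y\|\le2$. By (F3) its variance is $O(1/N)$, so its mean is at least $3\epsilon/4$ for large $N$. Using (F3) again,
\[
\Prob(\|\Pi Y\Pi\|_{\HS}<\epsilon/2)\le2e^{-\kappa N/\|Y\|^2}\le2e^{-\kappa\ell/\eta}.
\]
The set $\mathcal Y$ lies in a space of dimension $\ell$, so it contains an $\epsilon/4$-net of at most $(9/\epsilon)^\ell$ points. A union bound over the net proves (\ref{eq:PiYPi}).

To conclude, fix $\eta$ so small that also $C_0\sqrt\eta<\epsilon^2/16$. By Step 1 and $\|E\|=o(N)$, the matrix $Y=E_{FF}/\|E_{FF}\|_{\HS}$ belongs to $\mathcal Y$. If $J_{FF}\succeq0$, then $\Pi E_{FF}\Pi=-\Pi J_{FF}\Pi$ is negative semidefinite. Hence
\[
\frac{\epsilon^2}{16}\le\|\Pi Y\Pi\|_{\HS}^2\le\|Y\|\,|\tr Y\Pi|\le\|Y\|\,\|M_{FF}\circ\Pi\|_{\HS}\le C_0\sqrt\eta
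\]
by (\ref{eq:MPi}) and (\ref{eq:PiYPi}). This is a contradiction.
\end{proof}

\subsection{Classification of the stable states}

\begin{theorem}\label{th:class}
Let the strategies be Gaussian, $M$ symmetric, $\Delta=o(N)$ and $\alpha<\alpha_c$. Whp every stable state has predictability $\|A\|^2/(NP)=o(1)$ and satisfies at least one of
\[
\text{\rm(I)}\quad|F|=P+o(N),\qquad\qquad\text{\rm(II)}\quad F=U\ \text{ and }\ A=0 .
\]
If $p\le\alpha$, every stable state satisfies {\rm(I)}.
\end{theorem}
\begin{proof}
A stationary state has $(m-m^0)\cdot(Jm+h)\le0$. So (\ref{eq:key}) gives $\|A\|=o(N)$.

Fix $\epsilon>0$, a set $F$ with $|F|\le P-\epsilon N$, and frozen signs $\tau$. The part of $A$ orthogonal to the rows of $\xi_F$ is the projection of $\sum_i\omega_i+\sum_{i\notin F}\tau_i\xi_i$. Given $\xi_F$, this is an isotropic Gaussian vector in at least $\epsilon N$ dimensions, with variance at least $N/2$ per dimension. By (F2) its norm is below $\delta N$ with probability at most $4^{-N}$, if $\delta$ is small. There are at most $3^N$ pairs $(F,\tau)$. So whp all stationary states have $|F|\ge P-o(N)$.

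Now consider a stable state with $|F|\ge P+\epsilon N$. By Proposition~\ref{pr:psd}, $\partial i\subset F^c$ for all $i\in F$. The stationarity conditions read
\[
\xi_i\cdot(A-v_i)=0\quad(i\in F),\qquad v_i=\sum_{j\in\partial i}(\omega_j+\tau_j\xi_j).
\]
For fixed $(F,\tau)$ the $v_i$ are independent of $\xi_F$. Regard $A$ as an unknown. For a given $i$, any $P$ of the other equations determine $A$ without reference to $\xi_i$. With probability one, equation $i$ can then hold only if $A=v_i$.

So all $v_i$, $i\in F$, are equal. Distinct sets of tables have distinct sums with probability one, so the sets $\partial i$, $i\in F$, coincide. A member of this common set would miss at least $|F|>\Delta$ links, so the set is empty. Thus $F\subset U$ and $A=0$. Conversely, $A=0$ implies $U\subset F$ by (\ref{eq:split}).

Finally, if $p\le\alpha$ then $|U|\le P+o(N)$. In that case (II) implies (I), by the lower bound on $|F|$.
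\end{proof}

The fickle fraction $\alpha$ in (I) is also the value obtained by generating functionals for the complete graph with strongly biased initial scores \cite{HC,HD}.

\subsection{Ground states}
We next show that states of type (II) occur. The function $W$ depends only on $m_D$ and is affine in each coordinate. With probability one it has a unique maximiser $\tau^*\in\{\pm1\}^D$, and then $\tau_i^*r_i(\tau^*)>0$ for $i\in D$. Clearly $\mathcal H\ge-2W(\tau^*)$.

\begin{theorem}\label{th:gs}
Add $\sum_id_i^2=o(N^2)$ to the assumptions of Theorem~\ref{th:class}. If $\alpha<\alpha_*(p)$, then whp $\min\mathcal H=-2W(\tau^*)$. The ground states are then the points with $m_D=\tau^*$ and $A=0$, and they are stable states of type {\rm(II)}. If $\alpha>\alpha_*(p)$, then whp $\min\mathcal H>-2W(\tau^*)$.
\end{theorem}
\begin{proof}
Let $B(\tau)=\sum_{i\in D}b_i(\tau)$ and $v=B(\tau^*)+\sum_{i\in U}\omega_i$. The lower bound on $\mathcal H$ is attained exactly when $m_D=\tau^*$ and $v+\xi_U^Tm_U=0$. Such a point is stationary, with $F=U$ and $J_{UU}=\xi_U\xi_U^T\succeq0$. The vector $v$ is independent of $\xi_U$. By Lemma~\ref{le:gordon}(b) it is enough to prove that whp
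\begin{equation}\label{eq:v}
\|v\|^2=(1-p/2+o(1))NP .
\end{equation}
As the two terms of $v$ are independent, this follows from $\|B(\tau^*)\|^2=|D|P+o(N^2)$. For $p=1$ that is a consequence of (F1), so let $p<1$. We must show that optimising $W$ does not bias $B$.

\emph{There are few near-optimal configurations.} Let $\mathcal G_\delta$ be the set of $\tau\in\{\pm1\}^D$ with $W(\tau)\ge W(\tau^*)-\delta N^{3/2}$. The Gibbs measure proportional to $e^{\beta W/\sqrt N}$ has entropy at least $\ln|\mathcal G_\delta|-\beta\delta N$. Its entropy is also at most the sum of the single-spin entropies.

Condition on a matrix $\xi$ with the Gram property in (F1). For $i\in D$ pick $j\in\partial i$. There is a unit vector $\hat e$ with $\xi_i\cdot\hat e\ge\sqrt P/2$ that is orthogonal to all other $\xi_l$, $l\in\partial j$. Varying $\omega_j\cdot\hat e$ changes only the constant term of $W$ and the coefficient of $\tau_i$. Given everything else, the log-odds of $\tau_i$ is therefore Gaussian with standard deviation at least $\kappa\beta$. The entropy of a spin is an integrable function of its log-odds, so its mean is at most $C/\beta$. Taking $\beta=\delta^{-1/2}$ gives $\Ex\ln|\mathcal G_\delta|\le C\sqrt\delta N$. Thus $|\mathcal G_\delta|=e^{o(N)}$ whp whenever $\delta=\delta_N\to0$.

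\emph{Resampling the total bid.} Fix $\epsilon>0$ and $\tau$. Call $B(\tau)$ atypical if $\big|\|B(\tau)\|^2-|D|P\big|>\epsilon N^2$. For large $N$ this has probability at most $e^{-\kappa N}$. Let $B'$ be an independent copy of $B(\tau)$. Add $w=(B'-B(\tau))/|D|$ to the table that each $i\in D$ uses under $\tau$. The new tables have the original law and are independent of $B(\tau)$. Denote by $W'$ and $\mathcal G'_\delta$ the objects built from them.

If $\|R\|\le C\sqrt N$ and $\|B'\|\le CN$, then $\|w\|=O(1)$. For every configuration $\tau'$ we then have
\[
|W'(\tau')-W(\tau')|\le\sum_jd_j\big(|w\cdot b_j(\tau')|+\|w\|^2\big)\le C\Big(N\sum_jd_j^2\Big)^{1/2}=:\delta N^{3/2},
\]
and $\delta\to0$. If moreover $\tau^*=\tau$, then $\tau\in\mathcal G'_{2\delta}\subset\mathcal G_{4\delta}$.

Let $\mathcal E$ be the event that $\|R\|\le C\sqrt N$ and $|\mathcal G_{4\delta}|\le e^{\kappa N/2}$. It holds whp. Since $\Prob(\|B'\|\le CN)\ge\frac12$, we obtain
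\[
\Prob(\mathcal E,\ \tau^*=\tau,\ B(\tau)\text{ atypical})\le2e^{-\kappa N}\,\Prob\big(\tau\in\mathcal G_{2\delta},\ |\mathcal G_{2\delta}|\le e^{\kappa N/2}\big).
\]
The sum of the right-hand side over $\tau$ is at most $2e^{-\kappa N/2}$. So $B(\tau^*)$ is whp typical.
\end{proof}

\section{Volatility}

\subsection{Symmetric dilution}
The size of a crowd formed by the fully informed agents is measured by
\[
V_\pm=\frac1\alpha\Big(\frac p{\sqrt\pi}\pm\sqrt{\frac{p\alpha}2}\Big)^2 .
\]

\begin{theorem}\label{th:vol}
Under the assumptions of Theorem~\ref{th:class}, the following hold whp.
\begin{itemize}
\item[(a)] Let $T>0$. From every initial condition, almost surely
\[
\sigma^2\le\max\{u(\alpha),V_+\}+o(1).
\]
If $p\le\alpha$, then $\sigma^2\le u(\alpha)+o(1)$ and the frozen fraction is $1-\alpha+o(1)$.
\item[(b)] Let $0\le T=o(N)$, $\sum_id_i^2=o(N^2)$ and $\alpha<\alpha_*(p)$. Start from $q_U(0)=0$ and $q_D(0)=a\tau^*$. With probability tending to one as $a\to\infty$,
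\[
\sigma^2\ge V_--1+p/2-o(1).
\]
\item[(c)] Let $0\le T=o(N)$ and $q(0)=0$. Almost surely
\[
\sigma^2\ge\frac1\alpha\Big[\frac{2p-1}{\sqrt\pi}-2\sqrt\alpha\Big]_+^2-o(1).
\]
\end{itemize}
\end{theorem}
\begin{proof}
(a) By Section~\ref{sec:dyn}, the limit points of $m(t)$ are stable states with a common fickle set $F$, and eventually only agents in $F$ switch. Split the time average of $\|A(s)\|^2$ into squared mean and variance. This gives
\[
NP\sigma^2\le\limsup_t\|A(m(t))\|^2+\max_s\|\xi_F^Ts\|^2 .
\]
By Theorem~\ref{th:class} the first term is $o(N^2)$. For type (I) the second is bounded by Lemma~\ref{le:norm}(b). For type (II) it equals $\max_{\|y\|=1}\|\xi_Uy\|_1^2$, which is bounded by Lemma~\ref{le:gordon}(a).

In (b) and (c) we have $q_U(t)=\xi_Uy(t)$, where $y(t)=-\sum_{t'<t}A(s(t'))$. Fix $n$. There are at most $n2^{nN}$ sums of between $1$ and $n$ vectors $A(s)$, $s\in\{\pm1\}^N$. Each is an isotropic Gaussian vector with variance at least $N/2$ per coordinate. By (F2) there is $\delta>0$ such that whp all these sums have norm above $2\delta N$. The times with $\|y(t)\|\le\delta N$ are then more than $n$ steps apart.

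At all other times put $\hat y=y/\|y\|$. By (\ref{eq:noise}) and Lemma~\ref{le:gordon}(a),
\begin{equation}\label{eq:crowd}
\hat y\cdot\xi_U^Ts_U\ge N\Big(\frac p{\sqrt\pi}-\sqrt{\frac{p\alpha}2}-o(1)\Big)-\frac{2T\|z(t)\|_1}{\delta N}.
\end{equation}
The last term has time average at most $2T/\delta=o(N)$.

(c) We have $\|A\|\ge\hat y\cdot\xi_U^Ts_U-\|\xi_D\hat y\|_1-\|\sum_i\omega_i\|$. Insert (\ref{eq:crowd}), Lemma~\ref{le:gordon}(a) for $D$, and $\|\sum_i\omega_i\|=N(\sqrt{\alpha/2}+o(1))$. The three square-root terms add up to less than $2\sqrt\alpha N$. Average over time, apply Jensen's inequality and let $n$ be large.

(b) Consider first the process in which $s_D$ is held at $\tau^*$. With $m^*$ a ground state from Theorem~\ref{th:gs}, we have $A(s)=\xi_U^T(s-m^*)_U$. So (\ref{eq:noise}) gives
\[
\|y(t+1)\|^2\le\|y(t)\|^2+4T\|z(t)\|_1+\max_s\|A(s)\|^2,
\]
and $y(t)=O(\sqrt t)$ almost surely. For $i\in D$,
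\[
q_i(t)=a\tau_i^*+\xi_i\cdot y(t)+t\,r_i(\tau^*),\qquad\tau^*_ir_i(\tau^*)>0 .
\]
The process $y$ does not depend on $a$. So with probability tending to one as $a\to\infty$, we have $\tau_i^*(q_i(t)+Tz_i(t))>0$ for all $t$ and all $i\in D$. On this event the process is the true game.

Since $y(t)=o(t)$, the time average of $A=v+\xi_U^Ts_U$ vanishes. Hence $NP\sigma^2$ is the upper time average of $\|\xi_U^Ts_U\|^2$, minus $\|v\|^2$. The constant in (\ref{eq:crowd}) is positive by (\ref{eq:abounds}). Now use Jensen's inequality as before, together with (\ref{eq:v}).
\end{proof}

\subsection{The deterministic game and binary strategies}
Noise entered the upper bound only through Proposition~\ref{pr:stable}. It is not needed if the missing links are placed so that large fickle sets are impossible, whether stable or not. For example, choose $\sqrt N$ agents and let every other agent overlook one of them, in groups of nearly equal size.

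\begin{theorem}\label{th:hub}
Let $M$ be symmetric or not, with $\Delta=o(N)$. Suppose there is a set $K$ of $o(N)$ agents such that $\partial i=\{j(i)\}\subset K$ for every $i\notin K$. Let the strategies be Gaussian with $\alpha<\alpha_c$, or binary with $\alpha<1/18$. Then whp the game with $T=0$ has $\sigma^2\le u(\alpha)+o(1)$ from every initial condition.
\end{theorem}
\begin{proof}
\emph{Step 1: inequality (\ref{eq:key}) holds in the binary case.} We only need a point with $A(m^0)=0$. By separation, one exists if $X=\min_{\|y\|=1}\|\xi y\|_1$ exceeds $\|\sum_i\omega_i\|$, which is whp $(1+o(1))\sqrt{NP/2}$. The sharp Khintchine inequality \cite{Szarek} gives $\Ex|\xi_i\cdot y|\ge\frac12$. Symmetrisation and contraction \cite{Vershynin} then give $\Ex X\ge N/2-\sqrt{2NP}$. Replacing a row by an independent copy $\xi_i'$ raises $X$ by at most $|\xi_i'\cdot y^*|$, where $y^*$ is the minimiser. So $\operatorname{Var}X\le N/2$ by the Efron--Stein inequality. It therefore suffices that $3\sqrt{\alpha/2}<\frac12$, that is, $\alpha<1/18$.

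\emph{Step 2: whp $Jm+h$ has at most $P+o(N)$ zero entries, for every $m$.} Condition on the tables of $K$. For $i\notin K$,
\[
(Jm+h)_i=\xi_i\cdot w_{j(i)}(\theta),\qquad w_j(\theta)=A-\omega_j-m_j\xi_j .
\]
We regard this as an affine function of a free parameter $\theta=(A,m_K)\in\R^{P+|K|}$.

Whp, $w_j-w_{j'}$ has at least $P/10$ non-zero entries for all $\theta$ and all $j\ne j'$. In the Gaussian case at most two entries can vanish. In the binary case, each pattern $\mu$ has $\xi_j^\mu=\xi_{j'}^\mu=0$ and $\omega_j^\mu\ne\omega_{j'}^\mu$ with probability $1/8$. So for each $\theta$, at most one $w_j$ has fewer than $P/20$ non-zero entries. For fixed $\theta$, all but $\Delta$ of the independent events $\xi_i\cdot w_{j(i)}(\theta)=0$ therefore have probability at most $C/\sqrt P$. In the binary case this is the Littlewood--Offord bound \cite{Erdos}.

A consistent family of these equations has a subfamily $I$, with $|I|\le P+|K|$, that has the same solutions. The solution $\theta_I$ of least norm depends only on $\xi_I$. A given further set of $\epsilon N+\Delta$ equations holds at $\theta_I$ with probability at most $(C/\sqrt P)^{\epsilon N}$. A union bound over the at most $3^N$ choices of the two sets proves the claim.

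\emph{Step 3: rescaling time.} Fix the tables and a run. Choose times $t_n\to\infty$ along which the upper limit defining $\sigma^2$ is attained. Put $s_n(x)=s(\lfloor xt_n\rfloor)$ for $x\in[0,1]$. Along a subsequence, $s_n$ converges weakly in $L^2$ to some $\bar s$ with values in the cube. Then
\[
q(\lfloor xt_n\rfloor)/t_n\to\bar q(x)=-\int_0^x(J\bar s+h).
\]
For $x>0$ we have $\bar q(x)=-x(Jm+h)$, where $m$ is the mean of $\bar s$ on $[0,x]$. By Step 2, the set $F(x)=\{i:\bar q_i(x)=0\}$ has at most $P+o(N)$ members. For $i\notin F(x)$, $s_{n,i}(x)$ converges pointwise to $\sgn\bar q_i(x)$. This sign thus equals $\bar s_i(x)$ for almost every such $x$.

The Lipschitz function $\Phi=\|\bar q\|_1-m^0\cdot\bar q$ is non-negative and vanishes at $x=0$. The derivatives of $\bar q_i$ and $|\bar q_i|$ vanish almost everywhere on $\{\bar q_i=0\}$. Hence $\Phi'=-(\bar s-m^0)\cdot(J\bar s+h)$ almost everywhere. Integrating and using (\ref{eq:key}) gives $\int\|A(\bar s)\|^2=o(N^2)$. By weak convergence,
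\[
NP\sigma^2=\int\|A(\bar s)\|^2+\lim_n\int\|\xi^T(s_n-\bar s)\|^2 .
\]
Only coordinates in $F(x)$ contribute to the last limit. The functions $X_n(x)=\sum_{i\in F(x)}s_{n,i}(x)\xi_i$ converge weakly to the same expression with $\bar s$. So the last limit is at most $\limsup\int\|X_n\|^2$, and Lemma~\ref{le:norm}(b) completes the proof.
\end{proof}

\section{Phase diagram and discussion}
In this section strategies are Gaussian, links are symmetric and $0<T=o(N)$.

Consider first the random graphs of \cite{Galla} with $1-c=k/N$. Whp they have $p=e^{-k}$ and $\sum_id_i^2=O(N)$. Theorems~\ref{th:class}--\ref{th:vol} give the following picture in the $(\alpha,k)$-plane, for $\alpha<\alpha_c$.
\begin{center}
\begin{tabular}{ll}
\hline
$\alpha<\alpha_*(e^{-k})$ & the ground states have $m_D=\tau^*$ and are of type (II)\\
$\alpha>\alpha_*(e^{-k})$ & the fully informed agents cannot offset the bid of $\tau^*$\\
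$\alpha\ge e^{-k}$ & every run ends in type (I), and $\sigma^2\le u(\alpha)+o(1)$\\
\hline
\end{tabular}
\end{center}
By (\ref{eq:abounds}), the first boundary lies between $0.318\,e^{-2k}$ and $0.338\,e^{-2k}$. Let $\sigma^2_{\max}$ be the supremum over initial conditions of the essential supremum of $\sigma^2$. Parts (a) and (b) of Theorem~\ref{th:vol} agree to leading order. At fixed $k$, with $N\to\infty$ taken first,
\[
\sigma^2_{\max}=\frac{e^{-2k}}{\pi\alpha}+O(\alpha^{-1/2})\qquad(\alpha\to0).
\]
On the scale $1-c\sim1/N$ the jump is thus an exponential crossover. For $k<\ln2$, part (c) shows that zero initial scores also give volatility of order $1/\alpha$.

The jump itself follows as well. Given $\epsilon>0$, there is $c_0<1$ with the following property. For each fixed $c\in(c_0,1)$ and all large $N$, with probability at least $1-\epsilon$ over the graph and the tables, every initial condition almost surely gives $\sigma^2\le u(\alpha)+\epsilon$ and a frozen fraction within $\epsilon$ of $1-\alpha$. Otherwise we could find a sequence of counterexamples with $c\uparrow1$ and $N(1-c)\to\infty$. Along it, whp $\Delta=o(N)$ and $p=0$, contradicting Theorem~\ref{th:vol}(a).

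At $c=1$ there is no error term in (\ref{eq:key}). All stationary states then have $A=0$ and no agent is frozen. So the frozen fraction jumps for every $\alpha<\alpha_c$. From zero initial scores, Theorem~\ref{th:vol}(b) with $D=\emptyset$ gives
\[
\sigma^2\ge\frac1{\pi\alpha}-\sqrt{\frac2{\pi\alpha}}-o(1).
\]
The limit of the right-hand side exceeds $u(\alpha)$ for all $\alpha\le0.1$. At $\alpha=0.01$ and large $N$, the complete graph has $\sigma^2>23.8$. After the removal of a perfect matching, $\sigma^2<0.094$.

For small $\alpha$ the matching is an essentially optimal choice. If at most $(1-\delta)N/2$ links are cut, with $\Delta=o(N)$, then $p\ge\delta$ and $\sum_id_i^2=o(N^2)$. By Theorem~\ref{th:vol}(b), $\sigma^2_{\max}$ still diverges like $1/\alpha$.

We expect the order of limits to matter. A single missing link contributes a drift of order $\sqrt N$ to a score, while a crowd moves the score by order $N$ in each step. This suggests that freezing takes at least of order $\sqrt N$ batch steps, so that a generating functional theory at fixed time would not see it. This estimate is heuristic.

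\section{Conclusions}
For Gaussian strategies and symmetric links with $\Delta=o(N)$, a stable state below $\alpha_c$ can have more than $P+o(N)$ fickle agents only if they are exactly the agents who see every bid. With weak decision noise, one missing link per agent therefore turns a volatility of order $1/\alpha$ into one that vanishes with $\alpha$. For a suitable placement of the links, the low-volatility bound holds at small $\alpha$ in the deterministic binary game as well.

Several cases are not covered. We have not extended the classification to binary tables or to random asymmetric dilution, and we say nothing about values of $c$ far from one. At $T=0$, outside the setting of Theorem~\ref{th:hub}, the upper bounds are proved only for runs that end in a stable state. We do not know whether states of type (II) exist for $\alpha_*(p)<\alpha<p$, whether zero initial scores attain the worst-case volatility for every $k$, or whether the logarithm in $u(\alpha)$ is necessary.

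\begin{thebibliography}{99}
\bibitem{CZ} Challet D and Zhang Y-C 1997 \emph{Physica A} \textbf{246} 407
\bibitem{CMZ} Challet D, Marsili M and Zecchina R 2000 \emph{Phys. Rev. Lett.} \textbf{84} 1824
\bibitem{MCZ} Marsili M, Challet D and Zecchina R 2000 \emph{Physica A} \textbf{280} 522
\bibitem{HC} Heimel J A F and Coolen A C C 2001 \emph{Phys. Rev. E} \textbf{63} 056121
\bibitem{DM} De Martino A and Marsili M 2001 \emph{J. Phys. A} \textbf{34} 2525
\bibitem{HD} Heimel J A F and De Martino A 2001 Broken ergodicity and memory in the minority game, arXiv:cond-mat/0108066
\bibitem{Galla} Galla T 2004 Statistical mechanics of dilute batch minority games with random external information, arXiv:cond-mat/0406158
\bibitem{Anghel} Anghel M, Toroczkai Z, Bassler K E and Korniss G 2004 \emph{Phys. Rev. Lett.} \textbf{92} 058701
\bibitem{Lo} Lo T S, Chan K P, Hui P M and Johnson N F 2004 Theory of enhanced performance emerging in a sparsely-connected competitive population, arXiv:cond-mat/0409140
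\bibitem{ZM} Zhu Y and Meng F 2026 Hypergraph minority game with local hyperedge payoffs, arXiv:2607.01719
\bibitem{GR} Guillot D and Rajaratnam B 2011 Retaining positive definiteness in thresholded matrices, arXiv:1108.3325
\bibitem{CGGS} Cavagna A, Garrahan J P, Giardina I and Sherrington D 1999 \emph{Phys. Rev. Lett.} \textbf{83} 4429
\bibitem{CHS} Coolen A C C, Heimel J A F and Sherrington D 2001 \emph{Phys. Rev. E} \textbf{65} 016126
\bibitem{MS} Monderer D and Shapley L S 1996 \emph{J. Econ. Theory} \textbf{68} 258
\bibitem{Pemantle} Pemantle R 1990 \emph{Ann. Probab.} \textbf{18} 698
\bibitem{SMK} Swenson B, Murray R and Kar S 2017 On best-response dynamics in potential games, arXiv:1707.06465
\bibitem{Vershynin} Vershynin R 2018 \emph{High-Dimensional Probability} (Cambridge University Press)
\bibitem{Meckes} Meckes E 2019 \emph{The Random Matrix Theory of the Classical Compact Groups} (Cambridge University Press), chapter 5
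\bibitem{Gordon} Gordon Y 1985 \emph{Israel J. Math.} \textbf{50} 265
\bibitem{TOH} Thrampoulidis C, Oymak S and Hassibi B 2015 \emph{Proc. 28th Conference on Learning Theory} 1683
\bibitem{HKZ} Hsu D, Kakade S M and Zhang T 2012 \emph{Electron. Commun. Probab.} \textbf{17} no 52
\bibitem{CMZh} Challet D, Marsili M and Zhang Y-C 2000 \emph{Physica A} \textbf{276} 284
\bibitem{Szarek} Szarek S J 1976 \emph{Studia Math.} \textbf{58} 197
\bibitem{Erdos} Erd\H{o}s P 1945 \emph{Bull. Amer. Math. Soc.} \textbf{51} 898
\end{thebibliography}

\end{document}
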